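# Steering Miners Between Equilibria Can Require Superpolynomial Reward Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

Spiegelman, Keidar and Tennenholtz showed that temporary increases in coin rewards can drive $n$ miners of distinct powers from any equilibrium to any other, whatever better responses the miners choose. We study how large the increases must be for this guarantee to hold. With two coins, multiplying a reward by at most $n^2$ always suffices, and this bound is optimal. With four coins and $n$ large, there are markets in which every mechanism must multiply some reward by more than $2^{\sqrt n/4}$ merely to exchange the two largest miners. For $2\le k<n$, there are also markets with $k$ coins of comparable value in which all rewards but one must be multiplied by at least $(n-k)/3$ at the same moment.

## 1 Introduction

Miners follow rewards, and rewards can be manipulated. An interested party can make a coin more attractive for a while by paying large transaction fees [2] or by pushing up its exchange rate. In the Game of Coins of Spiegelman, Keidar and Tennenholtz [1], this gives complete control over the market. If mining powers are distinct, a finite sequence of reward increases takes the miners from any equilibrium to any other, under every order of better responses. The manipulator can then withdraw, and the miners stay where they are.

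That theorem puts no limit on the increases. Its algorithm gathers all miners on one coin and then adjusts rewards throughout the market. A real manipulator can move an exchange rate only so far, and may have influence over only a few coins. Could a better algorithm give the same guarantee by gentler means?

We show that in general it cannot. Our measure is the *distortion* of a reward function: the largest factor by which it changes the ratio between two coins' rewards. In our main example, two major coins carry all but a $2^{-\Omega(\sqrt n)}$ fraction of the total reward, and two minor coins carry the rest. Without the minor coins, distortion $n^2$ would suffice. With them, the required distortion is $2^{\Theta(\sqrt n)}$. Small miners can use the minor coins to rearrange themselves after a large miner moves, and this dislodges another large miner before learning converges.

Our results concern $n$ miners of distinct powers and mechanisms that, like the one in [1], must succeed against every better response learning.

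1. We reduce lower bounds for adaptive mechanisms to a question about a single configuration and a single reward function (Section 3).
2. For two coins we find the exact worst case: distortion $n^2$, and a peak total reward of $n$ times the original total. For any number of coins, distortion $2n^2W^2$ suffices, where $W$ is the ratio of the largest power to the smallest (Section 4).
3. For $2\le k<n$ we construct a $k$-coin market in which $k-1$ rewards must simultaneously be multiplied by at least $(n-k)/3$ (Section 5).
4. Our main result is a four-coin market, for every large $n$, that requires distortion above $2^{\sqrt n/4}$. The same market shows that a polynomial dependence on $W$ is necessary (Section 6).

The proof of one technical lemma appears in Appendix A.

### 1.1 Related work

The closest work is [1], which proves that the manipulation has finite cost but does not quantify that cost. Our upper bounds adapt its stages and its method of making a coin attractive only to small miners. We know of no earlier lower bound on the size of the rewards in this model.

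The underlying game has the same better responses as selfish load balancing on related machines [3]. Lexicographic potentials and greedy equilibria for that game go back to Fotakis et al. [4]. Even-Dar, Kesselman and Mansour [5] obtain long improvement paths by letting small jobs move first, and we also exploit that order. The machine speeds in these papers are fixed.

Other work steers players by paying them individually. This includes $k$-implementation [6] and the equilibrium transition problem of Huang et al. [7], who prove that minimizing the payment is hard. Zhang et al. [8] steer no-regret learners to a pure equilibrium of a normal-form game with a constant per-round budget. Our manipulator is weaker, since it sets only one reward per coin. Balcan, Blum and Mansour [9] study how far small cost perturbations can move improvement dynamics. There the order of moves helps the perturbation, whereas here it opposes it.

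## 2 Model

A *market* consists of $n\ge2$ miners $p_1,\dots,p_n$ with powers $m_1>\dots>m_n>0$, a set $C$ of $k\ge 2$ coins, and original rewards $F:C\to\mathbb R_{>0}$. We write $M=\sum_i m_i$ and $W=m_1/m_n$. In constructions, we use the same symbol for a miner and its power.

A *configuration* $s$ assigns a coin $s.p$ to each miner $p$. The *load* $M_c(s)$ is the total power on $c$. Under a reward function $H:C\to\mathbb R_{>0}$, an occupied coin has *revenue per unit* $RPU_c(s)=H(c)/M_c(s)$. A miner earns its power times the RPU of its coin. A coin $c\ne s.p$ *offers* $p$ the RPU
$$\frac{H(c)}{M_c(s)+m_p}.$$
Moving to $c$ is a *better response step*, or simply a *step*, if this offer strictly exceeds the miner's current RPU. A miner with no step is *stable*. A configuration in which all miners are stable is *stable*, or an *equilibrium*.

We use two facts from [1]. Both also hold when powers are tied.

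**Fact 1** ([1, Theorem 1]). *Under a fixed reward function, every sequence of steps is finite.*

**Fact 2** ([1, Appendix A]). *Insert the miners in non-increasing order of power, each on a coin that makes it the best offer at that time. The result is an equilibrium.*

Offers decrease with the miner's power, which gives the following observation (compare [1, Appendix D]).

**Observation 1.** *If a miner has a step from $c$ to $c'$, then so does every smaller miner on $c$.*

**Mechanisms.** We follow the protocol of [1]. The market starts in an equilibrium $s_0$ of $F$. In each *round*, a mechanism chooses $H\ge F$, possibly depending on the whole history. The miners then take arbitrary steps until they are stable under $H$. The mechanism *forces* a set $Z$ of configurations if, in every execution, some round ends in $Z$. The goal in [1] is to force a given equilibrium $s_f\neq s_0$ of $F$. A mechanism *uses* $H$ if it chooses $H$ in some execution.

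**Size of a manipulation.** The *distortion* and the *outlay* of $H$ are, respectively,
$$\frac{\max_c H(c)/F(c)}{\min_c H(c)/F(c)}\qquad\text{and}\qquad\frac{\sum_cH(c)}{\sum_cF(c)}.$$
If $H\ge F$ has distortion $\lambda$, it multiplies some reward by at least $\lambda$. Conversely, scaling $H$ does not change the steps, so any positive $H$ can be *normalized* to satisfy $\min_c H(c)/F(c)=1$. It then raises at most $k-1$ rewards, each by a factor of at most its distortion. In particular, our lower bounds on distortion also apply to a manipulator who can lower rewards.

## 3 Every attack needs a gate

To keep the market out of a set $Z$, the miners need not avoid $Z$ altogether. It is enough that they can leave it again before the round ends.

**Definition 1** (gate). A pair $(s,H)$ is a *gate to $Z$* if $s\notin Z$, $s$ is not stable under $H$, and every configuration reachable from $s$ by one or more steps under $H$ lies in $Z$.

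**Lemma 1.** *If $s_0\notin Z$, then every mechanism that forces $Z$ uses the reward function of some gate to $Z$.*

*Proof.* Suppose a round starts outside $Z$ and its reward function belongs to no gate. From every unstable configuration outside $Z$, some nonempty sequence of steps then leads to another configuration outside $Z$. Let the miners follow such sequences repeatedly. By Fact 1, they reach a stable configuration outside $Z$. If they act this way in every such round, no round ends in $Z$ until the mechanism chooses the reward function of a gate. ∎

This behavior depends only on the current round, so randomization does not help the mechanism. The next observation follows from Definition 1 and Observation 1.

**Observation 2.** *Suppose $Z$ is defined by prescribing the coins of certain miners. In a gate to $Z$, exactly one of these miners is misplaced. Its move to its prescribed coin is the only available step, and it is the smallest miner on its current coin.*

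As a first application, we bound the total reward needed to move the largest miner.

**Proposition 1.** *In every market, a mechanism that forces $p_1$ off its initial coin $a$ uses some $H$ with $\sum_cH(c)\ge F(a)M/(2m_1)$.*

*Proof.* In a gate to $\{s:s.p_1\ne a\}$, only $p_1$ has a step. By Observation 1 it is alone on $a$. Every other miner declines an offer of at least $F(a)/(2m_1)$ from $a$. Hence all miners, including $p_1$, have at least this RPU. Summing their payoffs gives the bound. ∎

## 4 Two coins need only quadratic distortion

Both upper bounds use the following variant of the reward function in [1, Section 5]. Put $m_0=\infty$.

**Lemma 2.** *Let $a\ne b$ be coins. Suppose that in $s$ the miners $p_i,\dots,p_n$ are all on $a$ or $b$, with at least one on $a$. Let $m_i<g<m_{i-1}$. Set $H(b)=M_b(s)+g$, set $H(c)=M_c(s)$ for every other occupied coin, and let $0<H(c)\le m_n$ for every remaining coin. In a round starting at $s$ under $H$, the miners $p_1,\dots,p_{i-1}$ do not move, the others stay in $\{a,b\}$, and the final load of $a$ is smaller than $M_a(s)$.*

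*Proof.* We show by induction that only $p_i,\dots,p_n$ move, that they move only between $a$ and $b$, and that the slacks $H(a)-M_a$ and $H(b)-M_b$ remain nonnegative.

While this holds, the slacks sum to $g$ and all RPUs are at least $1$. A step therefore needs an offer above $1$. Coins outside $\{a,b\}$ make no such offer, and $a$ and $b$ make one only to miners smaller than their slack. This proves the induction step.

Initially, any of $p_i,\dots,p_n$ on $a$ has a step to $b$, so some step occurs. After any step into or out of $a$, the slack of $a$ is positive. ∎

**Proposition 2.** *In every market, every equilibrium can be forced from every other with distortion at most $2n^2W^2$.*

*Proof.* Let $F_{\max}=\max_cF(c)$. We describe the rewards before normalization.

First give $s_f.p_1$ the reward $2M$, and give every other coin $c$ the reward $m_nF(c)/F_{\max}$. This round ends with all miners on $s_f.p_1$. Next consider $i=2,\dots,n$ in turn. If $a=s_f.p_{i-1}$ differs from $b=s_f.p_i$, apply Lemma 2 until $p_i,\dots,p_n$ are all on $b$, giving each empty coin $c\neq b$ the reward $m_nF(c)/F_{\max}$. Each stage ends because the load of $a$ strictly decreases. After the last stage the configuration is $s_f$.

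In every round, each coin $c$ either has $H(c)/F(c)=m_n/F_{\max}$, or is occupied in $s_f$ and has $m_n\le H(c)\le2M$. In the second case, stability of $s_f$ gives $F(c)/m_n\ge F_{\max}/M$. All ratios $H(c)/F(c)$ thus lie between $m_n/F_{\max}$ and $2M^2/(m_nF_{\max})$. The distortion is at most $2(M/m_n)^2\le 2n^2W^2$. ∎

With two coins, the dependence on $W$ disappears.

**Theorem 1.** *In every two-coin market, every equilibrium can be forced from every other using only reward functions of distortion at most $n^2$ and outlay at most $n$. For each $n\ge2$, neither bound can be lowered.*

*Proof.* For $i=1,\dots,n$, let $b=s_f.p_i$ and let $a$ be the other coin. While $p_i$ is on $a$, apply Lemma 2 with normalized rewards. This forces $s_f$.

Fix $i$ and write $m=m_i$ and $S=m_i+\dots+m_n$. Since $S<nm$, we can choose $g$ so that $S'=S-m+g\le nm$. Let $A$ and $B$ be the total powers of $p_1,\dots,p_{i-1}$ on $a$ and $b$. The definition of $H$ and the stability of $p_i$ in $s_f$ give
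$$\frac{H(b)}{H(a)}\le\frac{B+S'}{A+m},\qquad \frac{F(a)}{F(b)}\le\frac{A+S}{B+m}\le\frac{A+S'}{B+m}.$$
If $H(a)=F(a)$, the distortion is at most $\frac{B+S'}{B+m}\cdot\frac{A+S'}{A+m}\le n^2$. The outlay is
$$\frac{F(a)}{F(a)+F(b)}\left(1+\frac{H(b)}{H(a)}\right)\le\frac{A+S'}{A+B+m+S'}\cdot\frac{A+B+m+S'}{A+m}\le n.$$

Otherwise $H(b)=F(b)$ and $H(a)>F(a)$. Miner $p_i$ was stable under the preceding reward function (which is $F$ before the first round) and is unstable now. So the ratio $H(a)/H(b)$ has decreased. Both measures are then smaller than for the preceding function, and the bounds follow by induction.

For tightness, take powers with $W\le2$, and let $F(a)=M$ and $F(b)=m_1$. Every configuration with exactly one miner on $b$ is stable, since all RPUs are at least $1$ and all offers are at most $1$. Let that miner be $p_n$ in $s_0$ and $p_1$ in $s_f$.

In a gate to $\{s:s.p_1=b\}$, miner $p_1$ is alone on $a$ by Observation 2. Hence $H(b)/H(a)>M/m_1$. The distortion exceeds $(M/m_1)^2$, and if $H\ge F$ the outlay exceeds $M/m_1$. Apply Lemma 1 and let $W\to1$. ∎

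## 5 All coins but one may have to be raised at once

By normalization, a manipulator never needs to raise all $k$ rewards together. We show that it may need to raise $k-1$ of them, each by a large factor.

**Theorem 2.** *For all $2\le k<n$ there is a market with $n$ miners and $k$ coins, whose original rewards are within a factor of $5$ of each other, with a coin $c$ and equilibria $s_0,s_f$ such that the following holds. Every mechanism that forces $s_f$ from $s_0$ uses some $H$ with*
$$\frac{H(e)}{F(e)}\ge\frac{n-k}{3}\cdot\frac{H(c)}{F(c)}\qquad\text{for every coin }e\ne c.$$
*This $H$ has outlay at least $(n-k)/4$.*

Thus, when $n>k+3$, a manipulator who can raise only $k-2$ rewards at a time cannot force $s_f$, however much it spends.

*Proof.* **The market.** Take $n-k+1$ *small* miners with distinct powers in $[1,1.1]$. Let $D$ be their total power and $x$ the largest of them. Take *large* miners $P_1>\dots>P_{k-1}$ with powers in $[3D,3.3D]$. The coins are $c,e_1,\dots,e_{k-1}$, with $F(c)=D-\frac12$ and $F(e_i)=P_i$. We call $e_i$ the *home* of $P_i$.

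Place all large miners at home, one small miner $z$ on $e_1$, and the other small miners on $c$. This is an equilibrium. Miners outside $e_1$ have RPU at least $1$ and receive offers below $1$. Miner $z$ has RPU $P_1/(P_1+z)\ge1-\frac{1.1}{3D}$. This exceeds the offer $1-\frac1{2D}$ from $c$ and the offers $P_i/(P_i+z)$ from the other coins. Finally, $P_1$ is stable by Observation 1.

Take $z=x$ in $s_f$ and $z\ne x$ in $s_0$. Let $Z$ consist of the configurations in which all large miners are at home and $x$ is not on $c$. Then $s_f\in Z$ and $s_0\notin Z$. By Lemma 1, it suffices to consider a gate $(s,H)$ to $Z$.

**Claim.** *There is a configuration $s'$ in which all large miners are at home and stable under $H$, and $RPU_{e_i}(s')\ge H(c)/x$ for some $i$.*

Suppose first that all large miners are at home in $s$. Then $x$ is on $c$ and is the only miner with a step. By Observation 1, it is alone on $c$. It gains by moving to some $e_i$, so $s'=s$ satisfies the claim.

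Otherwise, some $P_i$ is on a coin $a\ne e_i$. Its move home is then the only step, the other large miners are at home, and $x$ is not on $c$. By Observation 1, there is no small miner on $a$. Scale $H$ so that $RPU_a(s)=1$.

Now $H(e_i)>P_i\ge3D$, and $e_i$ holds only small miners. So $e_i$ offers more than $3$ to every small miner outside it. On the other hand, every $e_l$ with $l\ne i$ has RPU at most $2.1$: either $e_l=a$, or $P_i$ declines its offer, which gives $H(e_l)\le M_{e_l}(s)+P_i$. It follows that $x$ is on $e_i$.

Let $s'$ be the result of moving $P_i$ home. No step from $s'$ leaves $Z$. So all large miners are stable in $s'$, and $x$ declines the offer from $c$. If $c$ is empty in $s'$, the claim follows.

If $c$ is not empty in $s'$, it holds small miners that were stable in $s$. Its RPU is therefore above $3$, and it offers $x$ more than $3/2.1$. Moreover $a\neq c$, so $a=e_l$ for some $l$. Stability of $P_l$ in $s$ gives $H(e_i)\le M_{e_i}(s)+P_l$. Hence $RPU_{e_i}(s')\le1.1<3/2.1$, and $x$ has a step to $c$. This contradiction proves the claim.

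**Conclusion.** For $l\ne i$, stability of $P_l$ in $s'$ gives $RPU_{e_l}(s')\ge RPU_{e_i}(s')/2.1$. Thus, for every $l$,
$$\frac{H(e_l)}{F(e_l)}\ge RPU_{e_l}(s')\ge\frac{H(c)}{2.31}=\frac{D-1/2}{2.31}\cdot\frac{H(c)}{F(c)}\ge\frac{n-k}3\cdot\frac{H(c)}{F(c)}.$$
The coins $e_l$ carry at least three quarters of the original total reward, which gives the bound on the outlay. ∎

## 6 Four coins: superpolynomial distortion

We now prove the main result.

**Theorem 3.** *For every sufficiently large $n$, put $\lambda=2^{\lceil\sqrt n/4\rceil}$. There is a market with $n$ miners of distinct powers, four coins and $W\le2\lambda^5$, with equilibria $s_0,s_f$ such that:*

1. *The two equilibria differ only by an exchange of the two largest miners, one of whom earns more in $s_f$.*
2. *Starting from $s_0$, every mechanism that forces these two miners onto their coins in $s_f$ uses a reward function of distortion greater than $\lambda$.*

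By Proposition 2, the optimal distortion in this market is therefore $2^{\Theta(\sqrt n)}$. The theorem also shows that the bound in Proposition 2 cannot be improved to $\mathrm{poly}(n)\,W^\alpha$ for any $\alpha<1/5$.

The idea is as follows. The two largest miners, $Q$ and $q$, have nearly equal powers. In a gate of small distortion, both are on a coin $a$, and a coin $b$ is just attractive enough for $q$ but not for $Q$. After $q$ moves, three other miners take its place on $a$ almost exactly. Two of them come from the minor coins. The vacancies they leave draw from $b$ slightly more power than they removed. So $b$ ends up lighter than it was before $q$ arrived, and $Q$ follows $q$.

### 6.1 The market

Throughout, $n$ is sufficiently large. Let
$$t=\lceil\sqrt n/4\rceil,\quad \lambda=2^t,\quad u=\lambda^{-5},\quad\theta=u^3,\quad\eta=u^4,\quad L=5t-6,$$
and define the sizes
$$w_j=2^ju-\theta\qquad(0\le j\le L).$$
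Thus $w_{j+1}=2w_j+\theta$ and $w_L=\frac1{64}-\theta$.

There are two *major* coins $a,b$ and two *minor* coins $c_1,c_2$, with
$$F(a)=F(b)=2,\qquad F(c_1)=F(c_2)=\frac1{n\lambda}.$$
We first specify *nominal* powers, which contain ties:

- two *leaders*, $Q$ and $q$, of power $1$;
- fourteen *grains* of power $w_j$ for each $j$;
- one *complement* of power $1-w_i-w_j-\eta$ for each pair $i\le j$.

These are $(25/32+o(1))n$ miners. Add copies of one complement until there are exactly $n$. There are then $(1-o(1))n$ complements, each of power above $0.9$. The grains have total power below $1$, and $M<n$.

The actual powers will be within a small $\varepsilon>0$ of the nominal ones. These strict bounds then persist, the leaders remain the two largest miners, and $W\le 2\lambda^5$.

**Observation 3.** *Under a reward function $H$ of distortion at most $\lambda$, a leader or complement on a minor coin has steps to both major coins.*

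Indeed, if $c$ is minor and $e$ is major, then $H(c)\le H(e)/(2n)$. The miner's RPU is at most $H(e)/(1.8n)$, while $e$ offers at least $H(e)/n$.

**Actual powers and the two equilibria.** Perturb the powers of the non-leaders by less than $\varepsilon$, so that these powers together with $1$ are linearly independent over $\mathbb Q$. Use Fact 2 to obtain an equilibrium $s_f$ with $Q$ on $a$ and $q$ on $b$. Let $s_0$ be $s_f$ with the leaders exchanged. It is also an equilibrium, since the leaders still have equal powers.

In $s_f$, all complements are on major coins, and the two major loads differ by at most $1$. Each major coin therefore holds at least two complements.

A miner $p$ on $c$ is indifferent to moving to $c'$ exactly when $F(c')M_c=F(c)(M_{c'}+m_p)$. If either coin is major, the power of some complement other than $p$ appears on only one side of this equation. The rewards are rational, so equality is impossible. Thus every stability inequality involving a major coin is strict. For the same reason, $M_a(s_f)\ne M_b(s_f)$.

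Now increase the power of $Q$ by a sufficiently small positive amount below $\varepsilon$. All powers become distinct, and both configurations remain equilibria. The leader on the lighter major coin of $s_f$ earns more there than in $s_0$. This proves part 1 of Theorem 3.

### 6.2 Proof of the lower bound

The following lemma, proved in Appendix A, provides the rearrangement that dislodges $Q$.

**Lemma 3.** *Give all miners their nominal powers. Let $s$ be a configuration in which $a$ holds exactly the two leaders and all complements are on $b$. Write $B=M_b(s)$. Suppose that*
$$H(a)=2,\qquad H(b)=B+1,\qquad \frac1{n\lambda^2}\le H(c_i)\le\frac1n\quad(i=1,2),$$
*and that all grains are stable in $s$ under $H$. Then, from the configuration obtained by moving $q$ to $b$, there is a sequence of better response steps under $H$ that ends with a move of $Q$ from $a$ to $b$.*

*Proof of Theorem 3, part 2.* Let $Z=\{s:s.Q=a,\ s.q=b\}$. By Lemma 1, it suffices to show that, for small enough $\varepsilon$, no gate to $Z$ has distortion at most $\lambda$.

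Let $(s,H)$ be such a gate, scaled so that $H(a)=2$. The distortion bound gives $1/(n\lambda^2)\le H(c_i)\le1/n$. By Observation 2 there is exactly one step in $s$. So, by Observation 3, all leaders and complements are on major coins.

The misplaced leader is the smallest miner on its coin. It cannot be $Q$, which would then share $b$ with $q$. Hence it is $q$, coin $a$ holds exactly the two leaders, and all complements are on $b$. All grains are stable. Since $q$ has a step to $b$ and $Q$ does not,
$$\frac{H(b)}{M_b(s)+q}>\frac2{Q+q}\ge\frac{H(b)}{M_b(s)+Q}.\tag{1}$$

Keep $n$ fixed, and suppose that such gates exist along a sequence $\varepsilon\to0$. There are finitely many configurations, and the scaled reward functions lie in a compact set of positive vectors. Pass to a subsequence on which $s$ is fixed and $H$ converges.

In the limit, the powers are nominal and (1) gives $H(b)=M_b(s)+1$. The grains remain stable, because stability consists of weak inequalities. So Lemma 3 applies to the limit.

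The sequence given by the lemma is finite, and each of its steps is defined by a strict inequality. It is therefore also a sequence of steps for the actual powers and rewards, far enough along the subsequence. Preceded by the step of $q$, it leads from $s$ to a configuration outside $Z$. This contradicts the definition of a gate. ∎

## 7 Discussion

Theorem 3 bounds the factor by which rewards change. It does not by itself bound the outlay, since a minor coin is cheap to multiply. For a manipulator who can affect only the two major coins, it does imply an outlay above $\lambda/3$. For an unrestricted manipulator, Theorems 1 and 2 give lower bounds on the outlay that are linear in $n$ for fixed $k$. Whether an outlay polynomial in $n$ always suffices remains open, as does whether polynomial distortion suffices for three coins.

Our lower bounds use a worst-case order of steps, matching the guarantee in [1]. The four-coin market also uses finely tuned and widely spread powers. It would be interesting to know how much distortion is needed when miners move in random order.

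## Appendix A. Dislodging the leader: proof of Lemma 3

Write $\mu_c=M_c(s)$ for the initial load of a minor coin $c$, and put $h=1/(n\lambda^2)$. Since $b$ holds all complements, $n/2\le B\le n$. Stability of the grains in $s$ gives
$$\frac{H(c)}{\mu_c}\ge\frac{B+1}{B+y}\qquad\text{for each grain $y$ on $c$},\tag{2}$$
$$\frac{H(c)}{\mu_c+x}\le\frac{B+1}{B}\le1.01\qquad\text{for each grain $x$ on $b$}.\tag{3}$$
By (2), $\mu_c\le H(c)\le1/n$. In particular, all grains of size $w_L$ are on $b$.

**The four phases.** After $q$ moves, $a$ has load $1$, and $b$ has load $B+1$ and RPU $1$. We continue as follows.

1. Two grains $y_1,y_2$ move from the minor coins to $a$.
2. The complement of power $1-y_1-y_2-\eta$ moves from $b$ to $a$.
3. Grains of total power $y_1+y_2+G$, for some $G\ge\theta$, move from $b$ to the minor coins.
4. $Q$ moves to $b$.

In phase 1, coin $a$ offers at least $2/(1+2/n)>1.9$. It therefore suffices that each of the two grains has RPU at most $1.9$ when it moves.

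Phase 2 is a step because $a$ offers $2/(2-\eta)>1$. It leaves $b$ with load $B+y_1+y_2+\eta$.

After phase 3, the load of $b$ is $B+\eta-G$. Phase 4 is then a step if
$$\frac{B+1}{B+1+\eta-G}>\frac2{2-\eta},$$
that is, if $2G>\eta(B+3)$. This holds because $G\ge u^3$, $\eta=u^4$ and $u(n+3)<1$.

It remains to arrange phases 1 and 3.

**A criterion for phase 3.** Let $y$ be a grain that was on the minor coin $c$ in $s$. Suppose a batch of grains moves from $b$ to $c$ one at a time, leaving $c$ with load $\mu_c+\delta$. Suppose also that $b$ has load at least $B+d$ just before the last move of the batch.

Earlier movers have a lower RPU on $b$ and a higher offer from $c$ than the last mover. So all the moves are steps if the last one is. By (2), it suffices that
$$\frac{\mu_c}{\mu_c+\delta}\cdot\frac{B+1}{B+y}>\frac{B+1}{B+d},$$
or equivalently,
$$\mu_c(d-y)>\delta(B+y).\tag{4}$$

**Case 1: some minor coin holds at least six grains of one size.** Let $w_j$ be the largest size for which this happens, and let $c$ be such a coin. Then $j<L$. Each minor coin holds at most five grains of size $w_{j+1}=2w_j+\theta$, so $b$ holds at least one.

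Let $y_1,y_2$ be two grains of size $w_j$ on $c$. By (3) and $\mu_c\ge6w_j$, the RPU of $c$, even after the first of them leaves, is at most
$$1.01\cdot\frac{\mu_c+2.01w_j}{\mu_c-w_j}\le1.01\cdot\frac{8.01}5<1.9.$$
So phase 1 is valid.

In phase 3, move one grain of size $w_{j+1}$ to $c$. Here $G=\delta=\theta$, $y=w_j$ and $d=2w_j$. Condition (4) holds because $\mu_cw_j\ge6w_j^2>u^2>\theta(n+1)$.

**Case 2: each minor coin holds at most five grains of each size.** Now $b$ holds at least four grains of every size. Apply (3) with $x=w_0$. Since $u=o(h)$, each minor coin satisfies
$$\mu_c\ge H(c)/1.01-u\ge0.9H(c)\ge0.9h.$$
Both minor coins are therefore occupied, and their RPUs are below $1.9$.

Name them so that their loads satisfy $\mu_1\ge\mu_2$, and let $y_i$ be a largest grain on $c_i$. These two grains come from different coins, so phase 1 is valid.

Consecutive sizes at least double, so $\mu_2<10y_2$. Put $\Delta=\mu_2y_2/B$. For large $n$,
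$$100u\le\frac{(0.9h)^2}{10n}\le\Delta\le\frac{y_2}{100}.\tag{5}$$
The first inequality holds because $u=\lambda^{-5}$, $h^2=n^{-2}\lambda^{-4}$ and $\lambda/n^3\to\infty$. By (5), $y_2>w_0$. Hence the next smaller size, $y'=(y_2-\theta)/2$, exists.

Call a set of grains a *filler* if it contains at most one grain of each size. For an integer $0\le r<2^{L+1}$, the binary expansion of $r$ specifies a filler whose power is within $(L+1)\theta<u$ of $ru$. So every number in $[0,1/64]$ is within $2u\le\Delta/50$ of the power of a filler.

Phase 3 consists of two batches, each made of a filler followed by one more grain. Together they use at most four grains of each size, so $b$ can supply them.

*First batch, to $c_1$.* Move a filler of power $g_1\in[0.8\Delta,0.9\Delta]$, and then a grain of size $y_1$. In (4), take $y=y_1$, $\delta=g_1$ and $d=y_1+y_2-g_1$. The condition holds because
$$\mu_1(y_2-g_1)\ge0.99\mu_2y_2=0.99B\Delta>g_1(B+y_1).$$
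The load of $b$ is now $B+y_2+\eta-g_1$.

*Second batch, to $c_2$.* Move a filler of power $y_2-y'-g_2$, where $g_2\in[0.6\Delta,0.7\Delta]$, and then a grain of size $y'$. Such a filler exists because $y_2-y'-0.65\Delta\in[0,1/64]$. In (4), take $y=y_2$, $\delta=-g_2$ and $d=y'-g_1+g_2$. The condition becomes
$$g_2(B+y_2)>\mu_2(y_2-y'+g_1-g_2).$$
The left side exceeds $0.6B\Delta$. By (5), the right side is at most
$$\mu_2\left(\frac{y_2+\theta}2+0.3\Delta\right)\le0.51\mu_2y_2=0.51B\Delta.$$

Both batches therefore consist of steps. Their total power is $y_1+y_2+G$, where $G=g_1-g_2\ge0.1\Delta>\theta$. This completes phase 3 and the proof. ∎
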